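# Minimal lattice sampling patterns for generic exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuyt and Lee recover a generic sum of $n$ exponentials in $d$ variables from $(d+1)n$ samples, one per parameter, taken on $d$ parallel lines. We ask where else on a lattice so few samples can be placed, when $n\ge2$ is known and the complex parameters are generic. For $d=2$ we list all such patterns up to affine automorphisms of the lattice. Eight of them, with $4\le n\le7$, are exceptional. All others lie on two or three adjacent lattice lines and admit a Prony-like reconstruction. Only the patterns of Cuyt and Lee can skip a lattice point of their convex hull. For $d\ge3$ we prove a necessary condition: the convex hull has no interior lattice point.

**Mathematics Subject Classification:** 42B99, 42A15, 14N07, 52B20.

## 1 Introduction

Multivariate exponential analysis seeks the parameters of
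$$f(x)=\sum_{j=1}^n\alpha_j\exp(\langle\phi_j,x\rangle),\qquad \alpha_j\in\mathbb C^*,\quad\phi_j\in\mathbb C^d,$$
from samples of $f$. If the samples lie on a lattice, we may take it to be $\mathbb Z^d$, and then
$$f(a)=\sum_{j=1}^n\alpha_jz_j^a,\qquad z_j=(e^{\phi_{j1}},\dots,e^{\phi_{jd}}),\qquad a\in\mathbb Z^d .$$
The unknowns are the coefficients $\alpha_j$ and the nodes $z_j$, in total $(d+1)n$ complex numbers. The nodes give the $\phi_j$ under the usual Nyquist condition.

When $d=1$, Prony's method uses $2n$ consecutive integers. No other set of $2n$ integers determines a generic sum. This follows from a result of Catalano-Johnson, see [5, Theorem 6.1].

When $d>1$, methods that handle every sum use $O(n^d)$ or $O(n\log^{d-1}n)$ lattice points [2, 3, 4]. For generic sums, Cuyt and Lee [1] reach the parameter count. They take $2n$ consecutive points on a line, and $n$ freely chosen points on each of $d-1$ shifted lines. They remark that the shifted samples need some structure. We ask exactly which sets of $(d+1)n$ lattice points work.

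The closest earlier work is geometric, since a sampling set defines a toric variety and we are asking whether that variety is generically identifiable. Following Bronowski, Ciliberto and Russo classified the relevant surfaces when they are smooth and linearly normal, and left open the case without linear normality [5, Theorem 8.1 and Remark 8.2]. For $n=2$ they removed both hypotheses [6]. An arbitrary sampling set satisfies neither. Its surface is usually singular, and a skipped lattice point destroys linear normality.

In higher dimensions, Mella [9] and Galuppi and Mella [10] settled the multiples of the standard simplex. Non-uniqueness is also known for other smooth varieties under additional hypotheses [11], and for rectangular grids with at least four points per side [12, Theorem 1.8].

We make no assumption on the sampling set. For $d=2$ we obtain a complete list for every $n$. It contains toric counterparts of the surfaces in [5], and the main point is that singularities and gaps produce nothing unexpected. For $d\ge3$ we obtain an obstruction that applies to every lattice set.

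Section 2 states the results, and Section 3 shows that the listed patterns work. Section 4 prepares the converse, which is proved for $d=2$ in Section 5. Section 6 treats $d\ge3$, and Section 7 gives an example.

## 2 Minimal patterns

Throughout, $n\ge2$ and $T=(\mathbb C^*)^d$. "General" means outside a proper algebraic subset.

A set $A\subset\mathbb Z^d$ of $(d+1)n$ points is a *minimal pattern* if a general $n$-term sum is the only $n$-term sum with its samples on $A$. Two sets are *equivalent* if an affine automorphism of $\mathbb Z^d$ maps one to the other. Equivalence preserves minimality. We write $P$ for the convex hull of $A$.

In the plane, a *run* is a nonempty set of consecutive lattice points in a row $y=\text{const}$. The symbol $[n_0,n_1,\dots]$ denotes the set whose row $y$ is $0\le x<n_y$. For three runs $l_y\le x\le r_y$ with $y=0,1,2$, the numbers
$$c_L=l_0+l_2-2l_1,\qquad c_R=2r_1-r_0-r_2$$
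measure how far the middle run sticks out at each end.

**Theorem 1.** *A set of $3n$ points in $\mathbb Z^2$ is a minimal pattern if and only if it is equivalent to one of the following.*

- **(I)** *Two rows $y=0,1$ with at least $n$ points each, where every row with more than $n$ points is a run.*
- **(II)** *The trapezoid $[2u,n,2v]$ with $u,v\ge1$ and $u+v=n$.*
- **(III)** *Three runs with $\{c_L,c_R\}$ equal to $\{0,3\}$, $\{1,2\}$ or $\{-1,1\}$.*
- **(IV)** *One of $[6,5,4,3,2,1]$, $[6,5,4,3]$, $[6,5,3,1]$, $[4,4,4,3]$, or one of the four sets obtained from the triangle $[5,4,3,2,1]$ by deleting:*
  - *its three vertices;*
  - *a vertex, the next point on an edge, and either of the other vertices; or*
  - *a vertex and the next two points on one edge.*

*The minimal patterns not of type* (I) *are exactly the sets of all lattice points of a convex lattice polygon that has $3n$ lattice points, has $n-1$ or $n-2$ interior ones (and at least one), and is not twice a lattice polygon.*

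The patterns of [1] are those of type (I) with $2n$ and $n$ points. The $3\times n$ grid is minimal exactly when $n$ is even.

**Theorem 2.** *If $d\ge3$, the convex hull of a minimal pattern has no interior lattice point.*

By the flatness theorem [17], a convex body without interior lattice points has lattice width bounded in terms of $d$. So a minimal pattern lies on a bounded number of consecutive lattice hyperplanes, however large $n$ is.

We now fix the notation for the proofs. Let $V$ be the space of Laurent polynomials with exponents in $A$, and let $\nu(z)\in V^*$ be evaluation at $z$. The vector of samples is
$$\Psi_A(\alpha,z)=\sum_j\alpha_j\nu(z_j).$$
For a smooth point $p$ of a subvariety $\Sigma\subset T$, let $\Lambda_p\Sigma$ be the span of $\nu(p)$ and its first derivatives along $\Sigma$. We call $(p_1,\dots,p_n)\in T^n$ *regular* if
$$V^*=\Lambda_{p_1}T\oplus\dots\oplus\Lambda_{p_n}T. \tag{1}$$
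This says that the Jacobian of $\Psi_A$ is invertible. Equivalently, no nonzero $h\in V$ is *singular* at all $p_j$, meaning that it vanishes there together with its first derivatives.

We use the following criterion:
$$\begin{gathered}A\text{ is minimal if and only if regular points exist and}\\ \text{two sums with regular nodes and equal samples always coincide.}\end{gathered}\tag{2}$$
Indeed, finite general fibres force regular points to exist, and two different regular sums with equal samples would give an open set of ambiguous sums. Conversely, the samples of non-regular sums lie in a proper algebraic subset, which a general sum avoids.

We also use a consequence of the inverse function theorem that we call *persistence*. If a holomorphic map takes the same value at two points with invertible Jacobian, then every nearby map does so at two nearby points.

## 3 Recovering the parameters

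We first show that the listed patterns are minimal. Write $z_j=(t_j,w_j)$. For $B\subset\mathbb Z^2$ put $R_B=(z_j^b)_{b\in B,\,j\le n}$, so that
$$\bigl(f(b+b')\bigr)_{b\in B,\,b'\in B'}=R_B\operatorname{diag}(\alpha)R_{B'}^{\,T}. \tag{3}$$
If $|B|=n$, then $R_B$ is invertible for general nodes, because distinct monomials are linearly independent. Each reconstruction below applies equally to any $n$-term sum with the same samples as a general $f$, and therefore proves uniqueness.

*Type (I).* Let the rows have $n+u$ and $n+v$ points, where $u+v=n$. After a shear and a translation both start at $x=0$. The rows sample univariate sums with nodes $t_j$ and with coefficients $\alpha_j$ and $\beta_j=\alpha_jw_j$.

Any $n+1$ consecutive samples give a linear equation for the coefficients of $\prod_j(t-t_j)$. We obtain $u+v=n$ equations. Their matrix is the product of the matrix with rows
$$(\alpha_jt_j^s)_j,\quad 0\le s<u,\qquad(\beta_jt_j^s)_j,\quad0\le s<v,$$
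and a Vandermonde matrix. It is generically invertible, as one sees by setting $\beta_j=0$ for $j\le u$ and $\alpha_j=0$ for $j>u$. So the $t_j$ are determined. Two Vandermonde-like systems then give the $\alpha_j$ and $\beta_j$.

*Type (II).* Here the matrix pencil idea [19] applies with $B=[u,v]$. The pattern contains all entries of
$$H_0=\bigl(f(b+b')\bigr)_{b,b'\in B},\qquad H_1=\bigl(f(b+b'+(1,0))\bigr)_{b,b'\in B},$$
and by (3),
$$H_1H_0^{-1}=R_B\operatorname{diag}(t_j)R_B^{-1}. \tag{4}$$
The eigenvalues are the $t_j$. The eigenvectors give the $w_j$, since $(0,0),(0,1)\in B$. A linear system gives the $\alpha_j$.

*Type (III).* We compute three further samples from the given ones. Extending an outer run by one point lowers the value $c$ at that end by 1, and extending the middle run raises it by 2. We reach $c_L=c_R=0$ as follows.

- At an end with $c=3$, add two points to one outer run and one to the other.
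- At an end with $c=2$ or $c=1$, add $c$ points to one outer run.
- At an end with $c=-1$, add one point to the middle run and one to an outer run.

The two resulting outer lengths have the same parity, and the choice of outer runs lets us make them odd. After a shear the enlarged set is
$$[2u-1,n+1,2v-1]=B+B,\qquad B=[u,v],\quad u+v=n+2 .$$
The added points have the form $2b_1$, $b_1+b_2$, $2b_3$, and have no other representation in $B+B$. The points $b_1,b_2,b_3\in B$ are distinct, because the original outer runs are nonempty.

The matrix $H=(f(b+b'))_{b,b'\in B}$ has rank $n$. Its unknown entries lie in the block indexed by $b_1,b_2,b_3$. The complementary principal block has size $n-1$ and is generically invertible, as one sees by setting $\alpha_n=0$.

Its Schur complement $S$ is thus a symmetric $3\times3$ matrix of rank one. Each $S_{ij}$ is a nonzero multiple of an $n\times n$ minor of $H$, so it is generically nonzero by (3). We know $S_{22},S_{13},S_{23}$, and hence also
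$$S_{33}=\frac{S_{23}^2}{S_{22}},\qquad S_{12}=\frac{S_{13}S_{22}}{S_{23}},\qquad S_{11}=\frac{S_{12}^2}{S_{22}}. \tag{5}$$
This gives $f$ on $B+B$. That set contains a pattern of type (II) if $u,v\ge2$, and one of type (I) otherwise.

*Type (IV) with $n=4$.* The triangle is $B+B$ for $B=[3,2,1]$, and the same Schur complement applies.

- If the vertices are missing, we know the off-diagonal entries of $S$, and they determine the diagonal.
- In the second case, (5) applies as it stands.
- In the third case, $2b_1$, $b_1+b_2$ and $2b_2=b_1+b_3$ are missing. Then $S_{22}=S_{23}^2/S_{33}$ gives the last of these samples, hence $S_{13}$, and (5) gives the others.

The kernel of the completed matrix is the pencil of conics through the four nodes. It determines the nodes, and the coefficients follow.

*Type (IV) with $n=5,6,7$.* The samples on $[6,5,4,3,2,1]$ are, up to multinomial factors, the coefficients of $\sum_j\alpha_j(X_0+t_jX_1+w_jX_2)^5$. Hilbert [13] proved that a general ternary quintic is a sum of seven fifth powers in exactly one way. So this pattern is minimal.

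For the others we use a degeneration of the kind studied in [14]. Suppose that a line separates three non-collinear points $E\subset A$ from $A'=A\setminus E$. Choose an integral affine function $\ell$ that is positive on $E$ and negative on $A'$. Replace the last term $\alpha z^a$ of the sum by $\varepsilon^{-\ell(a)}\alpha z^a$, and multiply the samples at $a\in E$ by $\varepsilon^{\ell(a)}$. As $\varepsilon\to0$, the sampling map tends to
$$\bigl(\Psi_{A'},\,(\alpha z^a)_{a\in E}\bigr).$$
Hence regular points for $A'$ yield regular points for $A$. If $A'$ has regular points and $A$ is minimal, then $A'$ is minimal, by persistence and (2).

Cutting off $y\ge4$ from Hilbert's triangle gives $[6,5,4,3]$. Cutting off $x\ge4$ or $x+2y\ge7$ next gives $[4,4,4,3]$ or $[6,5,3,1]$. Making both cuts gives $[4,4,3,1]$, one of the patterns with $n=4$. So regular points exist for all these sets, and all of them are minimal.

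## 4 Freezing terms

From now on $A$ is a minimal pattern, in any dimension. We study the polynomials that are singular at some of the nodes. The tools are tangential projections [7, 5] and contact loci [8]. We prove the versions we need, because they must cover subvarieties of $T$ and points at infinity.

By (1), $P$ has dimension $d$. Choose a smooth projective toric variety $X\supset T$ whose fan refines the normal fan of $P$. Then $V$ is a space of sections, without common zero, of a line bundle $L$ on $X$ [18]. So $\nu(q)\neq0$ is defined up to scale for every $q\in X$. The map $X\to\mathbb P(V^*)$ is birational onto its image, since otherwise a general node could be replaced by another one.

**Lemma 1.** *For general $p_1,\dots,p_{n-1}\in T$, the only $q\in X$ with $\nu(q)$ in the span of the $\nu(p_j)$ are the $p_j$.*

*Proof.* Suppose not, and let such a $q$ depend locally analytically on the $p_j$. Write $\nu(q)=\sum\lambda_j\nu(p_j)$. By (1), the map $(p_j)\mapsto[\nu(q)]$ has rank at least $d$ times the number of nonzero $\lambda_j$. Its rank is at most $d$. So only one $\lambda_j$ is nonzero, and $q=p_j$. ∎

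Let $\Omega\subset T^n$ be a symmetric dense Zariski open set of regular points on which the conclusion of Lemma 1 holds. Consider a product $Z=\Sigma_1\times\dots\times\Sigma_n$ of irreducible closed subvarieties of $T$, of dimensions $e_j\ge0$. Let $\Pi$ be the span of all the $\nu(\Sigma_j)$. We call $Z$ a *slice* if it meets $\Omega$ and
$$\dim\Pi=n+\dim Z .$$
For example, $T^n$ is a slice, and it is the only one needed in Section 5.

At a general point $p$ of a slice, (1) gives
$$\Pi=\bigoplus_j\Lambda_{p_j}\Sigma_j,\qquad \Pi\cap\Lambda_{p_j}T=\Lambda_{p_j}\Sigma_j .$$
If $\Sigma_j\subset\Sigma_l$, then $\Pi$ contains the derivatives of $\nu$ along the Zariski tangent space of $\Sigma_l$ at $p_j$. This forces $e_l\le e_j$. Therefore
$$\Sigma_j\subset\Sigma_l\quad\text{implies}\quad\Sigma_j=\Sigma_l. \tag{6}$$

For $0\le r<n$, let $W_r\subset\Pi^*$ be the annihilator of $\Lambda_{p_1}\Sigma_1,\dots,\Lambda_{p_r}\Sigma_r$. Its elements are the restrictions to $\bigcup\Sigma_j$ of those $h\in V$ for which $h|_{\Sigma_j}$ is singular at $p_j$ for all $j\le r$.

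**Lemma 2.** *A general linear form on $W_r$ equals $\sum_{j>r}\alpha_j\nu(z_j)$, with $z_j\in\Sigma_j$, in exactly one way up to the order of the terms. In particular, $W_{n-1}$ maps $\Sigma_n$ birationally onto $\mathbb P^{e_n}$.*

*Proof.* The decomposition of $\Pi$ shows that the map from such sums to $W_r^*$ is dominant and generically finite. Suppose that a general form has two representations. For both, the nodes are smooth points of the $\Sigma_j$ and complete $p_1,\dots,p_r$ to a regular point.

Let $\gamma(u)$ be the sum of the first $r$ terms, in local coordinates $u$ centred at the coefficients $1$ and the nodes $p_j\in\Sigma_j$. Consider
$$\frac{\gamma(\varepsilon u)-\gamma(0)}{\varepsilon}+\sum_{j>r}\alpha_j\nu(z_j)\ \in\Pi .$$
At $\varepsilon=0$ the first term maps $u$ isomorphically onto $\bigoplus_{j\le r}\Lambda_{p_j}\Sigma_j$. So the limit map takes the same value at two points with invertible Jacobian.

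By persistence we get, for small $\varepsilon\ne0$, two regular sums with equal samples. Their terms with coefficients of order $\varepsilon$ differ. This contradicts (2). ∎

Now take $(p_1,\dots,p_r,h)$ general with $h\in W_r$. Let $\kappa_j$ be the corank of the Hessian of $h|_{\Sigma_j}$ at $p_j$. Let $Y$ be a resolution of the closure of $\Sigma_n$ in $X$.

**Lemma 3.**

(a) *A general point of $Z$ lies on a slice of dimension $\kappa_1+\dots+\kappa_r$.*

(b) *Suppose that all $\kappa_j=0$ and that $e_n\ge1$. Then the only singular points of $h$ on $Y$ are the $p_j$ with $j\le r$ and $\Sigma_j=\Sigma_n$. Moreover, no fixed point of $Y$ is a zero of $h$ for all choices of $(p_1,\dots,p_r,h)$.*

*Proof.* The tuples $(p_1,\dots,p_r,h)$ form a vector bundle of total dimension $\dim\Pi-r$. Its tangent vectors are given by
$$\dot h(p_j)=0,\qquad d\dot h(p_j)+\operatorname{Hess}_{p_j}(h)\,\dot p_j=0,\qquad j\le r, \tag{7}$$
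with derivatives taken along $\Sigma_j$. Let $\mathcal H\subset\Pi^*$ be the closure of its projection. By (7) and generic smoothness, $\mathcal H$ has codimension $r+\sum\kappa_j$.

Near our tuple, the fibre over $h$ is smooth of dimension $\sum\kappa_j$. It is the product of the components $\Sigma_j'\ni p_j$ of the singular loci of the $h|_{\Sigma_j}$. Applying (7) along this fibre shows that every element of the tangent space $T_h\mathcal H$ vanishes on every $\Sigma_j'$. So the $\nu(\Sigma_j')$ span at most $r+\sum\kappa_j$ dimensions, and by (1) exactly that many. Hence
$$\Sigma_1'\times\dots\times\Sigma_r'\times\{p_{r+1}\}\times\dots\times\{p_n\}$$
is a slice. This proves (a).

In (b), $T_h\mathcal H$ consists of all $\dot h$ that vanish at $p_1,\dots,p_r$. Let $q\in Y$ be either a singular point of $h$, depending locally analytically on the tuple, or a fixed common zero. In both cases, differentiating $h(q)=0$ gives $\dot h(q)=0$ for all $\dot h\in T_h\mathcal H$.

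By Lemma 1, $q$ lies over some $p_j$ with $j\le r$. As $p_j$ is general in $\Sigma_j$, (6) gives $\Sigma_j=\Sigma_n$. So $q=p_j$, and this point is not fixed. ∎

## 5 Excluding the other planar patterns

Let $d=2$, $Z=T^n$, $Y=X$ and $k=n-1$. The space $W=W_k$ has dimension 3, and by Lemma 2 it defines a birational map $\tau\colon X\dashrightarrow\mathbb P^2$.

*Two rows.* Suppose first that $A$ lies on $y=0,1$, with rows $A_0,A_1\subset\mathbb Z$. The samples in one row depend on only $2n$ parameters, and $\Psi_A$ is dominant. So $|A_0|=n+u$ and $|A_1|=n+v$ with $u,v\ge0$ and $u+v=n$. We show that $A_0$ is a run if $u\ge1$. The argument for $A_1$ is the same.

With $p_j=(t_j,w_j)$, the elements of $W$ are the $g_0(t)+wg_1(t)\in V$ with
$$g_0(t_j)=g_1(t_j)=0,\qquad g_0'(t_j)+w_jg_1'(t_j)=0,\qquad j\le k .$$
Let the $t_j$ tend to distinct positive numbers. Let $w_j\to0$ for $u-1$ indices, and $w_j\to\infty$ for the other $v$. In the limit we prescribe $|A_0|-2$ positive zeros of $g_0$ and $|A_1|-1$ positive zeros of $g_1$, counted with multiplicity.

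By Descartes' rule of signs, a nonzero real polynomial with $s$ terms has at most $s-1$ positive zeros. So the limiting conditions are independent. Thus $W$ tends to a space with a basis $g,\ g^*,\ wg_1$, where the supports of $g$ and $g^*$ are exactly $A_0\setminus\{\max A_0\}$ and $A_0\setminus\{\min A_0\}$.

The degree of the limiting map is that of the rational function $g^*/g$, and by persistence it is one. This function vanishes at $0$ and has a pole at $\infty$, so $g^*$ is a constant multiple of $tg$. Comparing supports shows that $A_0$ is a run. Hence $A$ has type (I).

*The curves of $W$.* Assume now that $A$ does not lie on two adjacent lattice lines. By Lemma 2, $W'=W_{k-1}$ maps $X$ birationally onto a nondegenerate surface $\mathcal S\subset\mathbb P^5$ with exactly one secant line through a general point. The map $\tau$ is the projection of $\mathcal S$ from a general tangent plane.

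We claim that all $\kappa_j$ vanish for a general $h\in W$. Otherwise $\kappa_k>0$ by symmetry, so the dual variety of $\mathcal S$ is not a hypersurface. Then $\mathcal S$ is a cone or the tangent surface of a curve [5, Remark 1.2]. For a cone, $\tau$ contracts the rulings. For a tangent surface, $\tau$ maps the rulings to the tangents of a plane curve that is not a line, and at least two of these pass through a general point. Both contradict the birationality of $\tau$.

Since $W\subset W'$, Lemma 3(b) applies to both spaces. So the curve $C\subset X$ of a general $h\in W$ has ordinary nodes at $p_1,\dots,p_k$ and no other singularities. The same holds for $W'$ with $k-1$ nodes. Also, $C$ avoids the torus fixed points, so $h$ has Newton polygon $P$.

For a lattice polygon $Q$, let $|Q|$, $i(Q)$ and $b(Q)$ count all, interior and boundary lattice points. We use standard facts on toric surfaces [18]. Intersection numbers of the curves below are mixed areas of their Newton polygons. A curve with two-dimensional Newton polygon $Q$ has arithmetic genus $i(Q)$ and self-intersection
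$$2\operatorname{area}(Q)=|Q|+i(Q)-2. \tag{8}$$

*No fixed component.* If $W$ has no fixed component, then $C$ is irreducible and rational with $k$ nodes. So $i(P)=k=n-1$. Put $m=|P|-|A|$. We must show that $m=0$. By (8), $L^2=4k+1+m$.

We use the theorem of Ciliberto and Russo [6, Theorem 4.1]. An irreducible surface in $\mathbb P^5$ with exactly one secant line through a general point is a smooth rational normal scroll, a weak del Pezzo surface of degree 5, or a Verra surface. The first and last are rational and ruled by lines, so their hyperplane sections have geometric genus 0. A general curve of $W'$ has geometric genus $k-(k-1)=1$. Hence $\deg\mathcal S=5$.

Blow up $p_1,\dots,p_{k-1}$. The strict transforms of two general curves of $W'$ have intersection number $L^2-4(k-1)=5+m$. So the finite set $\mathcal B'$ of their base points contributes exactly $m$.

Blow up $p_k$ as well. For $W$ the intersection number is $1+m$, and $\tau$ has degree 1. So the set $\mathcal B$ of base points of $W$ also contributes exactly $m$.

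The general point $p_k$ is not in $\mathcal B'$. Since $W\subset W'$, each point of $\mathcal B'$ contributes at least as much for $W$ as for $W'$. The totals agree, so $\mathcal B=\mathcal B'$.

Thus $\mathcal B$ has no point over $p_k$ and does not depend on $p_k$. By symmetry the same holds for every $p_j$. So $\mathcal B$ is a fixed subset of $X$, and it is empty by Lemma 3(b). Therefore $m=0$.

*A fixed component.* Otherwise $C=F+M$ with fixed part $F\neq0$ and moving part $M$; compare [5, Proposition 1.6]. Their Newton polygons satisfy $P=P_F+P_M$, and $P_M$ is two-dimensional.

The curve $C$ is connected, since $L$ is big and has no base points. So $F$ and $M$ meet, which can happen only at the nodes. By symmetry they meet at all of them, and $F\cdot M=k$.

Suppose that $P_F$ is a segment. Its lattice length is at least $k$, because $F$ contains $k$ general points. But $F\cdot M$ is this length times the lattice width of $P_M$ transverse to the segment. So that width is 1, and $A$ lies on two adjacent lines, which we excluded.

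Hence $P_F$ is two-dimensional. General points impose independent conditions, so $|P_F|\ge k+1$ and $|P_M|\ge k+3$. By (8) and Minkowski's inequality,
$$F^2\ge\max(1,k-1),\qquad M^2\ge k+1,\qquad F^2M^2\le k^2 .$$
It follows that $k\ge2$ and $F^2=k-1$. Moreover, either $M^2=k+1$, or $k=2$ and $M^2=4$.

If $M^2=k+1$, then (8) gives $i(P_F)=i(P_M)=0$. So $C$ has arithmetic genus $k-1$, and $C^2=4k$. Thus $i(P)=n-2\ge1$, and (8) gives $|P|=3k+3=|A|$.

In the remaining case Minkowski's inequality is an equality, so $P_M$ is twice the unimodular triangle $P_F$. Then $V$ consists of the ternary cubics that lack one monomial. Up to symmetry this is $X_0X_1X_2$ or $X_1^2X_2$.

Here $F$ is the line through $p_1,p_2$. Let $U_j$ be the space of linear forms vanishing at $p_j$. The cubics singular at both points form the space $F\cdot(U_1\otimes U_2)$, which maps the plane birationally onto the quadric of rank one bilinear forms on $U_1\times U_2$. The map $\tau$ projects this quadric from the form
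$$(\ell_1,\ell_2)\longmapsto\text{coefficient of the missing monomial in }F\ell_1\ell_2 .$$
For $F=X_0+X_1+X_2$ and $U_j=\langle F,X_j\rangle$, the two monomials give the matrices
$$\begin{pmatrix}6&2\\2&1\end{pmatrix},\qquad\begin{pmatrix}3&1\\2&1\end{pmatrix}.$$
Both are invertible. So for general $p_1,p_2$ the centre lies off the quadric and $\tau$ has degree 2, a contradiction.

We have shown that $A$ consists of all lattice points of $P$, with $i(P)\in\{n-1,n-2\}$ and $i(P)\ge1$.

Finally, suppose that $P=2Q$ for a lattice polygon $Q$. Then $b(Q)=(3n-i(P))/2>n$. So for any $n$ nodes, some nonzero $g$ supported in $Q$ vanishes at all of them, and $g^2\in V$ violates (1). Hence $P$ is not twice a lattice polygon.

*Listing the polygons.* It remains to show that every polygon with these properties is listed. Let $P'$ be the convex hull of its interior lattice points. We use the following results of Koelman and of Haase and Schicho; see [15, 16].

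- If $P'$ is a point or a segment, then $P$ has lattice width 2 or is three times a unimodular triangle.
- If $P'$ is two-dimensional, then moving each of its edges outwards by lattice distance one gives a lattice polygon that contains $P$. Moreover $b(P)\le b(P')+9$, with equality only if $P$ is a multiple of a unimodular triangle.

In the first case the triangle is excluded, since it has 10 points. So $A$ consists of three runs, and convexity gives $c_L,c_R\ge-1$. An end of the middle run is interior exactly when its value $c$ is $-1$. Let $\eta$ be the number of such ends and $\rho$ the length of the middle run. Then
$$3n=3\rho-c_L-c_R,\qquad i(P)=\rho-2+\eta .$$
If $i(P)=n-2$, we get $c_L+c_R=-3\eta$, so $c_L=c_R=0$. Odd outer lengths would make $P$ twice a lattice polygon, so $A$ has type (II). If $i(P)=n-1$, we get $c_L+c_R=3-3\eta$, which is type (III).

In the second case $b(P)\ge2i(P)+3$ and $i(P)=b(P')+i(P')$. Hence $b(P')+2i(P')\le6$, and equality forces $A=[6,5,4,3,2,1]$. Otherwise $P'$ is one of the following.

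| $P'$ | edges moved outwards | required $\lvert A\rvert$ |
|---|---|---|
| $[2,1]$ | $[5,4,3,2,1]$ | 12 or 15 |
| $[2,2]$ | $[4,4,4,4]$ | 15 or 18 |
| $[3,1]$ | $[7,5,3,1]$ | 15 or 18 |
| $[3,2]$ | $[6,5,4,3]$ | 18 or 21 |
| $[4,1]$ | not a lattice polygon | 18 or 21 |
| triangle with $b=3$, $i=1$ | 10 lattice points | 15 or 18 |

The last two lines are impossible, and the fourth gives $[6,5,4,3]$. In the second and third, one vertex is deleted without changing the interior points. This gives $[4,4,4,3]$ and $[6,5,3,1]$.

In the first line the full triangle is twice a lattice polygon, so three boundary points are deleted. By convexity they form initial pieces of edges. Deleting a vertex with both its neighbours would lose an interior point. The other choices are those in (IV). Together with Section 3, this proves Theorem 1. ∎

For $n\ge8$ the patterns are easily counted, since the direction of the rows is determined by the pattern. Apart from those of [1], there are $\lfloor n/2\rfloor$ classes of type (I) and as many of type (II). In type (III) the outer lengths add up to $2n-1$, $2n-1$ or $2n$, giving $n-1$, $n-1$ and $n$ classes. The total is $3n-2+2\lfloor n/2\rfloor$.

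## 6 Moving to three or more variables

Let $d\ge3$, and suppose that $0$ is an interior point of $P$. The monomial $1$, as a section of $L$, then vanishes on every boundary divisor of $X$. So
$$\omega=1\otimes\frac{dz_1\wedge\dots\wedge dz_d}{z_1\cdots z_d}$$
is a holomorphic $L$-valued $d$-form on $X$ without zeros on $T$.

The plan, in the spirit of [9], is to take a residue of $\omega$ on a rational hypersurface. That hypersurface may be badly singular, so we first pass to a slice on which it is not.

*Choosing a slice.* The slices fall into countably many irreducible algebraic families. Among the families of positive-dimensional slices that cover a dense subset of $T^n$, take one whose members have least dimension. Such families exist, since $T^n$ is a slice. A very general point of $T^n$ then lies on no smaller slice of positive dimension.

Let $Z$ be a very general member, ordered so that $e=e_n$ is the largest $e_j$. Take $r=n-1$ and $W=W_{n-1}$. Since $\sum\kappa_j\le\dim Z-e<\dim Z$, Lemma 3(a) shows that all $\kappa_j$ vanish. The same is true if any other factor of positive dimension is put last.

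Let $J$ be the set of $j<n$ with $\Sigma_j=\Sigma_n$. By Lemma 3(b), a general $h\in W$ has nondegenerate singular points at the $p_j$ with $j\in J$, and no other singular points on $Y$.

*A form on $Y$.* We use the standard contraction with normal vector fields. After shrinking the base of the family, the varieties $Y$ form a smooth projective family with a morphism to $X$. Take tangent vectors $\xi_1,\dots,\xi_{d-e}$ of the base. Contract the pullback of $\omega$ with local lifts of these vectors, and restrict to $Y$. The result does not depend on the lifts. It is a holomorphic $L$-valued $e$-form $\theta$ on $Y$.

The family dominates $T^n$. So at a general $p\in Z$, tangent vectors of the base produce arbitrary normal displacements of the $\Sigma_j$ at the $p_j$. Choose the $\xi_l$ so that their displacements vanish at $p_1,\dots,p_{n-1}$ and form a basis of the normal space at $p_n$. Then
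$$\theta\ne0,\qquad\operatorname{ord}_{p_j}\theta\ge d-e\quad\text{for }j\in J. \tag{9}$$

*The case $e\ge2$.* By Lemma 2, the divisor of a general $h\in W$ has a component $M$ birational to a hyperplane of $\mathbb P^e$, and $\theta$ does not vanish identically on $M$. The residue of $\theta/h$ is a nonzero form of top degree on $M$, holomorphic away from the $p_j$.

It is holomorphic on a resolution of $M$. For $e\ge3$ this holds because ordinary double points in dimension at least two are canonical singularities. For $e=2$ it holds because $\theta$ vanishes at the nodes, by (9). But a smooth projective rational variety of positive dimension has no such form.

*The case $e=1$.* Now all $e_j\le1$, and $W$ is a pencil with one variable zero on the curve $Y$. We claim that its only base points are the $p_j$ with $j\in J$.

Take $i<n$ with $e_i=1$. Let $U\subset\Pi^*$ be the annihilator of the $\Lambda_{p_j}\Sigma_j$ with $j\ne i,n$. It has dimension 4. By Lemma 2 it maps $\Sigma_i$ and $\Sigma_n$ birationally onto curves $C_i$ and $C_n$ that together span $\mathbb P^3$. Neither is a line, because the Hessians are nondegenerate. The pencil $W$ consists of the planes through the tangent line of $C_i$ at $p_i$.

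Suppose that a point $q\ne p_i$ of $Y$ maps into this tangent line. Then $q$ moves with $p_i$, since the tangents of $C_i$ have no common point. So $q$ is none of the $p_j$, and it is a simple zero of a general $h\in W$.

Write the image of $q$ as a combination of the point of $C_i$ and its derivative, and differentiate with respect to $p_i$. This shows that the osculating plane of $C_i$ at $p_i$ is tangent to $C_n$ at $q$. Hence $q$ is the variable zero of that member of $W$. There is thus at most one such $q$. If $i\in J$ there is none, since the variable zero of the osculating plane is then $p_i$.

If $i\notin J$, it follows that $\deg C_n\le2$. So $C_n$ is a conic, $q$ exists, and $C_n$ lies on the tangent surface of $C_i$. Exchanging $i$ and $n$ shows that $C_i$ is a conic too. Both curves then lie in one plane, a contradiction.

So no such $q$ exists. A base point of $W$ other than the $p_j$ is therefore a base point of $U$, and does not move with $p_i$. This holds for every $i<n$ with $e_i=1$. Such a point is fixed, which Lemma 3(b) excludes. This proves the claim.

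A general $h\in W$ thus has double zeros at the $p_j$ with $j\in J$, and one further simple zero at a general point. Since $d-1\ge2$, (9) shows that $\theta/h$ has exactly one pole on $Y$, and that pole is simple. This contradicts the residue theorem and proves Theorem 2. ∎

## 7 Numerical illustration

Take $n=2$ and $f(x,y)=2^x3^y+2(-1)^x$. We first use a pattern of type (III) with $c_L=2$ and $c_R=1$:
$$f(2,0)=6,\qquad f(0,1)=5,\quad f(1,1)=4,\quad f(2,1)=14,\qquad f(0,2)=11,\quad f(1,2)=16 .$$
No line contains the four samples that Prony's method needs.

Here $B=\{0,1\}^2$, with $b_1=(0,0)$, $b_2=(1,0)$ and $b_3=(1,1)$. The data give $11S_{22}=50$, $11S_{13}=-36$ and $11S_{23}=90$. By (5), $11S_{33}=162$, $11S_{12}=-20$ and $11S_{11}=8$. So the missing samples are $f(2,2)=38$, $f(1,0)=0$ and $f(0,0)=3$. Now (4) becomes
$$\begin{pmatrix}0&4\\4&16\end{pmatrix}\begin{pmatrix}3&5\\5&11\end{pmatrix}^{-1}=\frac12\begin{pmatrix}-5&3\\-9&7\end{pmatrix}.$$
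The eigenvalues are $2$ and $-1$, with eigenvectors $(1,3)^T$ and $(1,1)^T$. We obtain the nodes $(2,3)$ and $(-1,1)$, and then the coefficients $1$ and $2$.

Next we keep the row $y=1$ and replace the other samples by $f(0,0)=3$, $f(1,0)=0$ and $f(3,0)=6$. The row $y=0$ now has more than $n$ points and a gap, so this pattern is not in the list. The polynomial $t^2-s_1t+s_2$ with roots $t_1,t_2$ must satisfy
$$14-4s_1+5s_2=0,\qquad s_1s_2=-2 .$$
Besides the true solution $(1,-2)$ there is a second one, $(5/2,-4/5)$. It gives a different two-term sum with the same six samples.

## 8 Conclusion

In one variable, Prony's pattern is the only lattice pattern that determines a generic sum from as many samples as parameters. In two variables and for $n\ge8$, there are the patterns of Cuyt and Lee and exactly $3n-2+2\lfloor n/2\rfloor$ others, up to equivalence. In three or more variables a minimal pattern cannot have a lattice point in the interior of its convex hull. A full list for $d\ge3$ is not obtained here.
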